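# Bayesian kernel machines in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider supervised learning with a positive-definite kernel and a convex loss. Low-rank approximations compute a good predictor at a cost per observation that grows with the degrees of freedom. We study the harder problem of sampling from the full posterior distribution. It includes Gaussian process classification, and its zero-temperature limit includes the support vector machine. We show that in fixed dimension, a sample of accuracy $\varepsilon$ can be drawn in $n\,\mathrm{polylog}(n/\varepsilon)$ operations, for arbitrary input points and whatever the degrees of freedom. For the Gaussian kernel, this holds for all labels and every convex loss of at most quadratic growth. The bandwidth, regularization and temperature enter only through logarithms, and the cost remains $n^{1+o(1)}$ for data of bounded doubling dimension in ambient dimension $n^{o(1)}$. For general radial kernels, including Matérn kernels, and analytic likelihoods such as the logistic and the probit, we give a sampler that is correct on every data set and takes nearly linear time when the labels follow the model.

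## 1 Introduction

A kernel and a loss define two objects. The first is a predictor, the minimizer of a regularized empirical risk. The second is a posterior distribution, obtained by reading the kernel as the covariance of a Gaussian process and the loss as a negative log-likelihood (Rasmussen and Williams, 2006). The predictor is the mode of the posterior. The posterior also provides class probabilities and credible sets, and it underlies much of spatial statistics (Rue et al., 2009).

Both objects involve an $n\times n$ kernel matrix. Bach (2013) asked whether its quadratic cost can be avoided with no statistical loss. For the square loss, he showed that a number of columns nearly proportional to a version of the degrees of freedom is enough. Later work improved the choice of columns and the solver (Alaoui and Mahoney, 2015; Rudi et al., 2017). These methods pay at least the degrees of freedom for each observation, and in non-parametric problems this quantity typically grows as a power of $n$.

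For the posterior, less is known. With a non-Gaussian likelihood it has no closed form. It is usually replaced by a Laplace, variational or expectation-propagation approximation, whose error cannot be driven to zero. Markov chains remove this error, but their guarantees require a number of passes over the data that grows polynomially with the conditioning of the problem.

We thus ask for more than a good predictor: can the posterior itself be sampled, to any accuracy, in about the time needed to read the data? Our results are as follows.

- In Section 3, we give an entropy contraction bound for Gibbs samplers with *overlapping* blocks. It depends on a stable splitting of the quadratic part of the energy, and not on its condition number.
- In Section 4.1, we show that for the Gaussian kernel, eight sweeps of such a sampler divide the relative entropy by $e$, for all inputs and all convex losses. Local low-rank approximations make each sweep nearly linear.
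- In Section 4.2, we treat all radial kernels, which need moves at every scale. We show how to perform a move that affects up to $n$ likelihood terms in polylogarithmic time.

## 2 Supervised learning with Gaussian process priors

### 2.1 Sampling and minimization

Let $x_1,\dots,x_n\in\mathbb R^D$ have labels $y_1,\dots,y_n$. Let $\ell_i=\ell(y_i,\cdot):\mathbb R\to\mathbb R$ be convex, and write $\ell(z)=\sum_i\ell_i(z_i)$. We consider *radial* kernels
$$k(x,x')=\int_{[0,\infty)} e^{-t\|x-x'\|^2}\,d\nu_k(t),\qquad v=k(x,x),$$
where $\nu_k$ is a finite positive measure. These are the continuous functions of the distance that are positive-definite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace, Matérn and rational quadratic kernels.

With $K_{ij}=k(x_i,x_j)$, the posterior of the function values $z=(f(x_i))_{i}$ is
$$\pi(dz)\propto e^{-\ell(z)}\,\mathcal N(0,K)(dz).\tag{1}$$
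Test points are included by giving them zero loss. An **$\varepsilon$-sample** is a random vector $\hat z$ that can be coupled with $z\sim\pi$ so that $\mathbb P(\|\hat z-z\|_\infty>\varepsilon)\le\varepsilon$.

The usual training problem is
$$\min_f\ \frac1n\sum_{i=1}^n\ell_i(f(x_i))+\frac\lambda2\|f\|^2.\tag{2}$$
Replacing $k$ by $\vartheta k/\lambda$ and $\ell_i$ by $\ell_i/(n\vartheta)$ turns (1) into the Gibbs measure of (2) at temperature $\vartheta$. If $z^*$ denotes the fitted values of (2), a draw satisfies $\mathbb E\|z-z^*\|_\infty^2\le 2nv\vartheta/\lambda$; this is Lemma 5(b), centered at the minimizer. Sampling at low temperature therefore solves (2).

**Conventions.** We fix $M\ge2$ such that

**(A)** $v\le M$, all nonzero distances $\|x_i-x_j\|$ lie in $[1/M,M]$, and all subgradients satisfy $|\ell_i'(u)|\le M(1+|u|)$.

We set
$$N=nM/\varepsilon,\qquad b=\lceil\log N\rceil .$$
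Increasing $M$ if needed, we assume that $N$ exceeds a large constant. We count real arithmetic operations, elementary functions, uniform and Gaussian draws, and evaluations of $\ell_i$ and $\ell_i'$. We write $\|h\|_A^2=h^\top Ah$, and products of vectors are entrywise.

### 2.2 Related work

**Low-rank and hierarchical approximations.** Column sampling also approximates Gaussian posteriors, with a sufficient rank that is polynomial in $n$ for Matérn kernels (Burt et al., 2019). In fixed dimension, kernel matrices can be applied in nearly linear time (Greengard and Strain, 1991; Fong and Darve, 2009). Schäfer et al. (2021) also factor them in nearly linear time, for elliptic Green's functions and homogeneous points. This gives Gaussian samples, but does not sample (1). Gu et al. (2025) train Gaussian support vector machines in almost linear time when the radius of the data, measured in bandwidths, is small.

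**Log-concave sampling.** For condition number $\kappa$, Altschuler and Chewi (2023) use $\tilde O(\kappa\sqrt n)$ gradients. In logistic regression whitened by the prior, $\kappa=1+\|K\|/4$, which is of order $n$ for a fixed kernel on a bounded domain. Bounds for data augmentation have a similar dependence (Ascolani and Zanella, 2025). Function-space samplers are robust to mesh refinement for a fixed likelihood (Hairer et al., 2014), whereas here the likelihood changes with $n$.

**Gibbs samplers.** The closest work is that of Ascolani, Lavenant and Zanella (2024). They prove entropy contraction for disjoint blocks, with separable non-smooth terms, at a rate set by a condition number. The proof of Lemma 1 is their triangular-transport argument, combined with the partitions of unity of Schwarz methods (Xu, 1992; Tai and Xu, 2002). Tong et al. (2020) obtain dimension-free rates under a form of block diagonal dominance. Multiscale moves go back to Goodman and Sokal (1989), and were analyzed for Gaussian targets by Kazashi et al. (2024).

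We know of no earlier nearly linear bound for sampling (1) with a non-Gaussian likelihood on arbitrary points, even for logistic regression in the plane.

## 3 Sampling from subsets of variables

Let $S_1,\dots,S_m$ be sets of coordinates, with positive probabilities $p_1,\dots,p_m$. One step of the Gibbs sampler picks $c$ with probability $p_c$ and redraws the coordinates in $S_c$ from their conditional law. The sets may overlap.

**Lemma 1 (Entropy contraction).** *Let $\pi=e^{-W}$ be a probability density on a product of open interv&#8203;als in $\mathbb R^d$. Assume $W(w)=U(w)+\sum_i\psi_i(w_i)$, with $U$ differentiable and each $\psi_i$ finite and convex. Let $\chi_c\in[0,1]^d$ be supported on $S_c$, with $\sum_c\chi_c=\mathbf 1$. Suppose that positive semi-definite matrices $H,H_1,\dots,H_m$ and a number $T\ge\max_c1/p_c$ satisfy:*

*(i) $U(w+h)-U(w)-\langle\nabla U(w),h\rangle$ is always at least $\frac12\|h\|_H^2$, and is at most $\frac12\|h\|_{H_c}^2$ when $h$ is supported on $S_c$;*

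*(ii) $\sum_c p_c^{-1}\|\chi_ch\|_{H_c}^2\le T\|h\|_H^2$ for all $h$.*

*If $\nu$ has an almost everywhere positive density and $\nu^+$ is the law after one step, then*
$$\mathrm{KL}(\nu^+\,\|\,\pi)\le(1-1/T)\,\mathrm{KL}(\nu\,\|\,\pi).$$

The proof is in Appendix A. The weights $\chi_c$ appear only in the analysis.

**Overlap vs. unequal frequencies.** We use the lemma in two ways. For the Gaussian kernel, the coordinates are the function values, and the losses play the role of the $\psi_i$. They then have no effect on the rate, and overlap removes the conditioning of $K$. For general radial kernels, the coordinates are coefficients of local features. Each is visited in proportion to its curvature, as in the coordinate descent method of Nesterov (2012). The rate then depends on $\operatorname{tr}K$ instead of $n\|K\|$.

## 4 Analysis of the running time

### 4.1 The Gaussian kernel

Let $k(x,x')=v\exp(-\|x-x'\|^2/2\sigma^2)$. A *$\rho$-net* is a subset of the data with mutual distances greater than $\rho$, such that every data point is within $\rho$ of the subset. For each net point $c$, define
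$$S_c=\{i:\|x_i-c\|\le4\rho\},\qquad Y_c=\{i:\|x_i-c\|\le5\rho\}.$$
For $\mu>0$, let $\pi_\mu$ be the posterior (1) with $K+\mu I$ in place of $K$.

**Theorem 2 (Mixing of overlapping blocks).** *Let $L=\log\big(8n(1+nv/\mu)\big)$ and $\rho\ge\sigma(D+2L)$. Consider the Gibbs sampler for $\pi_\mu$ that picks uniformly among the $m$ blocks $S_c$ of a $\rho$-net. For all inputs, all convex losses and every initial law $\nu_0$ with positive density,*
$$\mathrm{KL}(\nu_t\,\|\,\pi_\mu)\le\Big(1-\frac1{8m}\Big)^t\,\mathrm{KL}(\nu_0\,\|\,\pi_\mu).$$

Let $s\ge1$ be the *doubling dimension* of the data: every ball of the metric space $\{x_1,\dots,x_n\}$ is covered by $2^s$ balls of half its radius. We always have $s=O(D)$.

**Theorem 3 (Sampling with the Gaussian kernel).** *Assume (A) and $\sigma\in[1/M,M]$. An $\varepsilon$-sample can be drawn in expected time*
$$n\cdot\min\Big\{(Db)^{O(D)},\ \exp O\big(s\log(Db)+\sqrt{s\,b\log(2D)}\big)\Big\},$$
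*where the implied constants are absolute.*

**Proof sketch.** Multiplying by a wide smooth window changes the bandwidth of the prior only slightly. After adding $\mu I$, this changes the prior norm by a constant factor, which gives condition (ii) and Theorem 2. The inverse of $K+\mu I$ decays exponentially with distance, so updating $S_c$ only requires $Y_c$. The kernel matrix has low rank on $Y_c$, so the update is a log-concave problem in few variables. Details are in Appendix C. ∎

**Dependence on the problem.** For fixed $D$, the cost is $n\,\mathrm{polylog}(nM/\varepsilon)$. The points may be arbitrarily clustered and the loss need not be smooth. By Section 2.1, the same bound gives the fitted values of (2), with a polylogarithmic dependence on $1/\lambda$.

**Role of the degrees of freedom.** With a small bandwidth, the degrees of freedom may be of order $n$. They do not appear in the bound, because columns are only used to approximate the matrices $K_{Y_cY_c}$.

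**Intrinsic dimension.** For $M$ and $1/\varepsilon$ polynomial in $n$, the cost is $n^{1+o(1)}$ whenever $s\log(D\log n)=o(\log n)$. Some restriction on the dimension is to be expected. Under the strong exponential time hypothesis, high-accuracy kernel ridge regression in polylogarithmic dimension needs almost quadratic time (Backurs et al., 2017).

### 4.2 General radial kernels

A Matérn kernel has components at all scales, and is not of low rank on a dense block. We assume that the kernel is given through Gauss quadrature rules for $\nu_k$ on dyadic intervals. These consist of $O(b^2)$ numbers that do not depend on the data (Appendix D.1).

**Theorem 4 (Sampling with radial kernels).** *Fix $D$, and let $k$ be a radial kernel. Assume that, for every label $y$, the convex function $\ell(y,\cdot)$ satisfies (A) and extends holomorphically to a neighborhood of $\{|\mathrm{Im}\,u|\le1\}$, with $|\ell''|\le\beta\le M$ on this strip. There is an algorithm with the following properties.*

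*(a) For all inputs and labels, it returns an $\varepsilon$-sample in time $N^{O(1)}$.*

*(b) Suppose that $z\sim\mathcal N(0,K)$ and that, given $z$, the labels are independent with densities $e^{-\ell(\cdot,z_i)}$. Then, for all inputs and with probability at least $1-\varepsilon$, its running time is at most*
$$n\,(1+\beta)\,\big((1+v)\,b\big)^{O(1)}.$$

*The implied constants depend only on $D$.*

**Proof sketch.** We write $K\approx\Phi\Phi^\top$ with $p\le nb^{O(1)}$ local features. Lemma 1 shows that $O((p+\beta nv)b)$ single-coefficient updates suffice. Many of them concern coarse features, which affect a constant fraction of the data. To make these updates cheap, each cube of a dyadic tree replaces its observations by polylogarithmically many artificial ones, each with its own loss function. This summary is accurate while the coefficients stay in a box. An isoperimetric test detects whether the box is large enough. Details are in Appendix D. ∎

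**Likelihoods.** The logistic loss satisfies the assumption with $\beta=1$. Any log-concave likelihood observed through standard Gaussian noise satisfies the strip condition with $\beta=7$. This includes probit and ordinal probit regression (Appendix E).

**Misspecified models.** The model is used only to bound the posterior coefficients. Whenever these are at most $B$ with high posterior probability, the bound in (b) holds with an extra factor $(1+B)^{O(1)}$.

### 4.3 Algorithms

For Theorem 3, we take $\rho=\sigma(D+b^2)$, an inverse polynomial $\mu$, and an initial vector $z\sim\mathcal N(0,\mu I)$. We repeat the following steps $O(mb)$ times.

1. Pick a net point $c$ uniformly. Approximate $K_{Y_cY_c}$ by $\Phi\Phi^\top$, using incomplete Cholesky decomposition with pivoting. Let $r$ be the rank.
2. Under the prior $\mathcal N(0,\Phi\Phi^\top+\mu I)$, compute the law $\mathcal N(\tilde a,RR^\top+\mu I)$ of $z_{S_c}$ given $z_{Y_c\setminus S_c}$. The matrix $R$ has $r$ columns.
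3. Draw $w\in\mathbb R^r$ with density proportional to $\exp\big(-\frac12\|w\|^2-\sum_{i\in S_c}\ell_i((\tilde a+Rw)_i)\big)$.
4. Set $z_{S_c}=\tilde a+Rw+\sqrt\mu\,\xi$, with $\xi$ standard Gaussian.

For Theorem 4, we try $B=b,2b,4b,\dots$ in turn. We draw two independent coefficient vectors from the posterior restricted to $(-B,B)^p$. If the first lies in $(-B/2,B/2)^p$, we return the function values of the second.

## 5 Conclusion

In low dimension, the posterior of a kernel machine can be sampled in nearly linear time, however large its degrees of freedom. The results have three limits. First, Theorem 4 does not give nearly linear time for non-smooth losses, low temperatures or worst-case labels. We do not know whether Theorem 3 extends in full to Matérn kernels. Second, our analysis is in real arithmetic and does not address rounding errors. Third, the logarithmic exponents are large and we report no experiments. The constant rate in Theorem 2 makes overlapping blocks with cheaper local updates a natural method to test.

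## Appendix A. Proof of Lemma 1

We may assume that $\mathrm{KL}(\nu\|\pi)$ is finite. Let $R$ be the Knothe–Rosenblatt map from $\nu$ to $\pi$. Its $i$-th component depends only on $w_1,\dots,w_i$. As a function of $w_i$, it is the conditional distribution function of $\nu$ followed by the conditional quantile function of $\pi$. It is therefore an increasing, locally absolutely continuous bijection of the $i$-th interval, with derivative $d_i(w)>0$ almost everywhere.

For such triangular maps, the change of variables formula follows from the one-dimensional formula and Fubini's theorem. Hence, almost everywhere,
$$\log\nu(w)-\sum_i\log d_i(w)+W(R(w))=0.\tag{3}$$

Let $h=R(w)-w$ and $t_c=1/(Tp_c)\le1$, and define $R_c(w)=w+t_c\chi_ch$. This is a triangular map of the same kind. Let $\nu_c$ be the image of $\nu$ under $R_c$. Then $\mathrm{KL}(\nu_c\|\pi)=\int r_c\,d\nu$, where
$$r_c(w)=\log\nu(w)-\sum_i\log\big(1-t_c\chi_{ci}+t_c\chi_{ci}d_i\big)+W(R_c(w)).$$

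**Jacobian term.** By concavity, the $i$-th logarithm is at least $t_c\chi_{ci}\log d_i$. Moreover, $\sum_cp_ct_c\chi_{ci}=1/T$.

**Energy term.** Conditions (i) and (ii) give
$$\sum_cp_c\big[U(R_c(w))-U(w)\big]\le\frac1T\langle\nabla U(w),h\rangle+\frac1{2T^2}\sum_c\frac{\|\chi_ch\|_{H_c}^2}{p_c}\le\frac{U(R(w))-U(w)}T .$$
By convexity, $\psi_i(w_i+t_c\chi_{ci}h_i)-\psi_i(w_i)\le t_c\chi_{ci}[\psi_i(w_i+h_i)-\psi_i(w_i)]$. The outer inequality above thus also holds with $W$ in place of $U$.

Combining the two terms with (3),
$$\sum_cp_cr_c(w)\le(1-1/T)\big(\log\nu(w)+W(w)\big).$$
Integrating gives $\sum_cp_c\mathrm{KL}(\nu_c\|\pi)\le(1-1/T)\mathrm{KL}(\nu\|\pi)$.

The map $R_c$ fixes the coordinates outside $S_c$, so $\nu_c$ and $\nu$ have the same marginal there. By the chain rule, the Gibbs update of $S_c$ minimizes the divergence to $\pi$ among laws with this marginal. Convexity of the divergence concludes the proof. The density of $\nu^+$ is again positive, so the bound can be iterated. ∎

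## Appendix B. Tools for log-concave measures

We use three published results. Let $p\propto e^{-U}$ on $\mathbb R^d$, with $U-\frac12\|\cdot\|^2$ convex, and let $G$ be the standard normal distribution function.

- **Transport** (Otto and Villani, 2000). For every $\nu$, $W_2^2(\nu,p)\le2\,\mathrm{KL}(\nu\|p)$.
- **Isoperimetry** (Bakry and Ledoux, 1996). The $t$-neighborhood $E_t$ of a Borel set $E$ satisfies $G^{-1}(p(E_t))\ge G^{-1}(p(E))+t$.
- **Sampling** (Lovász and Vempala, 2006). If the subgradients of $U$ have norm at most $P(1+\|w\|)$, with $P\ge2$, then $p$ can be sampled within total variation $\delta$ with $(d\log(P/\delta))^{O(1)}$ operations and evaluations. Their algorithm needs an approximate mode, which the ellipsoid method supplies, and inner and outer radii for the level sets, which follow from the two assumptions on $U$.

**Lemma 5 (Perturbations).**

*(a) If $p\propto e^{-U}$ and $p'\propto e^{-U'}$, then $4\,\mathrm{TV}(p,p')^2\le\mathbb E_p|U-U'|+\mathbb E_{p'}|U-U'|$.*

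*(b) If $U=\frac12\|\cdot\|^2+V$ on $\mathbb R^d$, with $V$ finite and convex and $g\in\partial V(0)$, then $\mathbb E_p\|w\|^2\le2d+\|g\|^2$.*

*(c) Assume (A), and let $p_R\propto\exp(-\frac12\|w\|^2-\ell(a+Rw))$. If $nM$, $d$, $\|a\|$, $\|R\|$ and $\|R'\|$ are at most $P$, then $\mathbb E_{p_R}\|w\|^2\le P^{O(1)}$ and $\mathrm{TV}(p_R,p_{R'})\le P^{O(1)}\|R-R'\|^{1/2}$.*

*(d) There is an absolute constant $c$ such that, if $K'\succcurlyeq0$ and $\|K-K'\|\le N^{-c}$, a draw from the posterior with covariance $K'$ is an $\varepsilon/2$-sample.*

**Proof.** (a) We have $\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=(\mathbb E_p-\mathbb E_{p'})(U'-U)$. Apply Pinsker's inequality to both divergences.

(b) Integration by parts gives $\mathbb E\langle w,\nabla U(w)\rangle=d$, and convexity gives $\langle w,\nabla V(w)\rangle\ge\langle w,g\rangle$. Thus $\mathbb E\|w\|^2\le d+\frac12\|g\|^2+\frac12\mathbb E\|w\|^2$.

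(c) The moment bound follows from (b). By (A), the two energies differ by at most $P^{O(1)}\|R-R'\|(1+\|w\|^2)$. Apply (a).

(d) Take $a=0$, $R=K^{1/2}$ and $R'=K'^{1/2}$, so that $\|R-R'\|\le\|K-K'\|^{1/2}$. By (c), we can couple the two laws so that $w=w'$ with probability at least $1-\varepsilon/4$. On this event, $\|Rw-R'w'\|\le\|R-R'\|\,\|w\|$. Markov's inequality concludes. ∎

In the remaining proofs we subtract constants so that $\ell_i(0)=0$, except when $e^{-\ell}$ is used as a density of the labels.

## Appendix C. Proofs of Theorems 2 and 3

We rescale so that $\sigma=1$. Let $A=K+\mu I$ and $Q=A^{-1}$. We write $\varphi_t$ for the density of $\mathcal N(0,tI_D)$. For $\alpha\in\mathbb R^n$, let $\hat\alpha(\omega)=\sum_j\alpha_je^{\mathrm i\langle\omega,x_j\rangle}$, so that $|\hat\alpha|^2\le n\|\alpha\|^2$.

### C.1 Proof of Theorem 2

**Plan.** We apply Lemma 1 with $U=\frac12\|z\|_Q^2$ up to a constant, $\psi_i=\ell_i$, $H=H_c=Q$, $p_c=1/m$ and $T=8m$. It is enough to construct weights $\tilde\chi_c$, supported on $S_c$ and summing to one, such that
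$$\sum_c\|\tilde\chi_ch\|_Q^2\le8\|h\|_Q^2.\tag{4}$$
Let $\delta=1/(D+2L)$ and $\tau=1/(2\delta)$. Let $V_c\subset\mathbb R^D$ be the Voronoi cell of the net point $c$, and let $\chi_c=\mathbf 1_{V_c}*\varphi_\tau$. These functions are nonnegative and sum to one.

**Multiplying by the windows.** Let $t=1/2$ and $t'=t/(1+\delta)$, so that $1/t'=1/t+1/\tau$. With $C=v(2\pi)^{D/2}$, we have $K_{ij}=C\varphi_{2t}(x_i-x_j)$. Define $K'_{ij}=C\varphi_{2t'}(x_i-x_j)$.

Since $K/C$ is the Gram matrix of the functions $\varphi_t(\cdot-x_i)$ in $L^2(\mathbb R^D)$,
$$\|h\|_Q^2=\min\Big\{\frac{\|g\|_{L^2}^2}C+\frac{\|\xi\|^2}\mu\ :\ h_i=(g*\varphi_t)(x_i)+\xi_i\ \text{ for all } i\Big\}.\tag{5}$$
The same formula holds for $(K'+\mu I)^{-1}$, with $t'$ in place of $t$.

Let $\gamma=t/(t+\tau)$. The identity
$$\varphi_t(x-u)\,\varphi_\tau(x-y)=\varphi_{t+\tau}(y-u)\,\varphi_{t'}\big(x-u-\gamma(y-u)\big)$$
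shows that $\chi_c\cdot(g*\varphi_t)=g_c*\varphi_{t'}$, where
$$g_c(x)=\mathbb E\big[g(x-\gamma\zeta)\,\mathbf 1_{V_c}(x+(1-\gamma)\zeta)\big],\qquad\zeta\sim\mathcal N(0,(t+\tau)I).$$
We have $\sum_cg_c(x)^2\le(\sum_c|g_c(x)|)^2\le\mathbb E\,g(x-\gamma\zeta)^2$, and hence $\sum_c\|g_c\|_{L^2}^2\le\|g\|_{L^2}^2$. Also $\sum_c\|\chi_c\xi\|^2\le\|\xi\|^2$. By (5),
$$\sum_c\|\chi_ch\|_{(K'+\mu I)^{-1}}^2\le\|h\|_Q^2.\tag{6}$$

**Comparing the bandwidths.** By Fourier inversion,
$$\alpha^\top K'\alpha=v(2\pi)^{-D/2}\int|\hat\alpha(\omega)|^2e^{-Z/2}\,d\omega,\qquad Z=\frac{\|\omega\|^2}{1+\delta}.$$
The integrand is $e^{\delta Z/2}$ times the corresponding integrand for $K$. This factor is at most $e$ where $Z\le2D+4L$.

Chernoff's bound gives $\mathbb P(\chi_D^2>2D+4L)\le2^{D/2}e^{-D/2-L}\le e^{-L}$. The remaining region therefore contributes at most $vn(1+\delta)^{D/2}e^{-L}\|\alpha\|^2\le\mu\|\alpha\|^2$. It follows that $K'+\mu I\preccurlyeq3A$. With (6), we obtain $\sum_c\|\chi_ch\|_Q^2\le3\|h\|_Q^2$.

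**Truncating the windows.** Suppose $i\notin S_c$, and let $c'$ be a net point within $\rho$ of $x_i$. The bisecting hyperplane of $c$ and $c'$ separates $x_i$ from $V_c$. Its distance from $x_i$ is
$$\frac{\|x_i-c\|^2-\|x_i-c'\|^2}{2\|c-c'\|}\ge\frac{\|x_i-c\|-\|x_i-c'\|}2\ge\frac{3\rho}2 .$$
Hence $\chi_c(x_i)\le e^{-\rho^2/\tau}\le e^{-L}$.

Define $\tilde\chi$ by moving all these weights to $c'$. Then $\sum_c|\tilde\chi_{ci}-\chi_c(x_i)|\le2ne^{-L}$. As the condition number of $A$ is at most $1+nv/\mu$,
$$\sum_c\|(\tilde\chi_c-\chi_c)h\|_Q^2\le4n^2e^{-2L}(1+nv/\mu)\,\|h\|_Q^2\le\|h\|_Q^2 .$$
The triangle inequality gives (4), because $(\sqrt3+1)^2<8$. ∎

### C.2 Locality and local rank

The first lemma uses the conjugation method of Combes and Thomas (1973).

**Lemma 6 (Decay of the inverse).** *For all $i,j$, $\ |Q_{ij}|\le(2/\mu)\exp\big(-\|x_i-x_j\|/\sqrt{2L}\big)$.*

**Proof.** Let $\|\theta\|^2=1/(2L)$ and $F=\operatorname{diag}(e^{\langle\theta,x_i\rangle})$. The entries of $FKF^{-1}$ are $v\,e^{\|\theta\|^2/2}e^{-\|x_i-x_j-\theta\|^2/2}$. For $\omega\sim\mathcal N(0,I)$ and real $\alpha$, we thus have
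$$\alpha^\top FKF^{-1}\alpha=v\,e^{\|\theta\|^2/2}\,\mathbb E\big[\cos\langle\omega,\theta\rangle\,|\hat\alpha(\omega)|^2\big].$$
The cosine is negative with probability at most $2e^{-L}$, so this quantity is at least $-\frac\mu2\|\alpha\|^2$. Hence $\alpha^\top FAF^{-1}\alpha\ge\frac\mu2\|\alpha\|^2$, and $\|FQF^{-1}\|\le2/\mu$. Take $\theta$ in the direction of $x_i-x_j$. ∎

The second lemma uses a determinant argument of the kind given by DeVore et al. (2013).

**Lemma 7 (Local rank).** *Let $\rho=D+b^2$ and $\eta=N^{-O(1)}$. Cholesky decomposition with greedy pivoting approximates $K_{Y_cY_c}$ within $2nv\eta$ in operator norm, with rank*
$$r\le\min\Big\{(Db)^{O(D)},\ \exp O\big(s\log(Db)+\sqrt{s\,b\log(2D)}\big)\Big\}.$$

**Proof.** Take $v=1$. Around any center $x_0$, a feature map is $e^{-\|u\|^2/2}(u^{\otimes j}/\sqrt{j!})_{j\ge0}$, with $u=x-x_0$. For $\|u\|\le\theta$, the terms of degree at least $q$ have total squared norm at most $\theta^{2q}/q!$. The other terms lie in a space of dimension at most $\min\{q^D,(D+1)^q\}$.

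We may use a single ball, with $\theta=5\rho$ and $q=O(\rho^2+b)$. We may also cover $Y_c$ by $(10\rho/\theta)^s$ balls, with $\theta=\eta^{1/q}$ and $q=\lceil\sqrt{sb/\log(2D)}\rceil$. With the better choice, all feature vectors of $Y_c$ are within $\eta$ of a subspace whose dimension $r_0$ obeys the stated bound.

If the decomposition has not terminated after $2r_0$ steps, consider the Gram matrix of the selected points. Its trace is $2r_0$, and its $r_0$ smallest eigenvalues sum to at most $2r_0\eta^2$. Its determinant is thus at most $2^{r_0}(2\eta^2)^{r_0}=(2\eta)^{2r_0}$.

This determinant is the product of the pivots, which are nonincreasing. The last pivot, and hence every diagonal entry of the residual, is at most $2\eta$. The residual is positive semi-definite, so its norm is at most its trace. ∎

### C.3 Proof of Theorem 3

Let $\mu=N^{-c_1}$ and $\eta=N^{-c_2}$. We choose the absolute constant $c_1$ first and $c_2$ afterwards. In the error bounds below, the exponents $O(1)$ do not depend on $c_1$ or $c_2$.

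By Lemma 5(d), it suffices to sample $\pi_\mu$ within total variation $\varepsilon/2$. We have $L=O(b)$. For large $N$, the radius $\rho=D+b^2$ therefore meets the condition of Theorem 2, and Lemma 6 gives $|Q_{ij}|\le\eta$ for $i\in S_c$ and $j\notin Y_c$.

**The exact chain.** Let $\nu_0=\mathcal N(0,\mu I)$ and $g\in\partial\ell(0)$. Since $\ell(z)\ge\langle g,z\rangle$,
$$\mathrm{KL}(\nu_0\|\pi_\mu)\le\frac n2\log(1+nv/\mu)+\mathbb E_{\nu_0}\ell+\frac12\|g\|_A^2\le N^{O(1)}.$$
By Theorem 2 and Pinsker's inequality, $O(mb)\le N^2$ steps reach total variation $\varepsilon/6$.

Under $\pi_\mu$, the vector $Q^{1/2}z$ is $1$-strongly log-concave, with second moment $N^{O(1)}$ by Lemma 5(c). The transport inequality then gives $\mathbb E\|z\|_Q^2\le N^{O(1)}$ at every step. With probability at least $1-\varepsilon/6$, all iterates satisfy $\|z\|_Q\le N^{O(1)}$.

It remains to simulate one step from such a state within total variation $N^{-4}$. Coupling the two chains step by step then proves correctness.

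**Restricting to a neighborhood.** Write $S=S_c$ and $Y=Y_c$. The conditional energy of $u=z_S$ is
$$\tfrac12u^\top Q_{SS}u+u^\top Q_{SS^c}z_{S^c}+\sum_{i\in S}\ell_i(u_i).\tag{7}$$
Let $a$ minimize its quadratic part. The vector $(a,z_{S^c})$ has $Q$-norm at most $\|z\|_Q$, so $\|a\|\le N^{O(1)}$.

From $AQ=I$ we get
$$Q_{YS}=(A_{YY}^{-1})_{YS}-A_{YY}^{-1}A_{YY^c}Q_{Y^cS}.$$
Let $\tilde A=\Phi\Phi^\top+\mu I$, with $\Phi$ from Lemma 7. The columns indexed by $S$ of $Q$, and those of $\tilde A^{-1}$ padded with zeros, then differ by at most $\eta(N/\mu)^{O(1)}$.

Using the latter in (7) changes the energy by at most $\eta(N/\mu)^{O(1)}(1+\|u\|^2)$. For $c_2$ large, it changes $a$ into a vector $\tilde a$ with $\|\tilde a-a\|\le1$. Both conditional laws have second moment $N^{O(1)}$, by Lemma 5(c). By Lemma 5(a), their distance is at most $\sqrt\eta\,(N/\mu)^{O(1)}$.

**Reducing to $r$ variables.** Let $E=Y\setminus S$ and $\Sigma=(I+\Phi_E^\top\Phi_E/\mu)^{-1}$. The conditional prior under $\tilde A$ has mean $\tilde a=\Phi_S\Sigma\Phi_E^\top z_E/\mu$. Its covariance is $RR^\top+\mu I$, where $R$ is $\Phi_S$ times a Cholesky factor of $\Sigma$.

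The conditional posterior is therefore the law of $\tilde a+Rw+\sqrt\mu\,\xi$, where $(w,\xi)$ follows the law of Lemma 5(c) with matrix $[R,\sqrt\mu I]$. Steps 3 and 4 of the algorithm draw $(w,\xi)$ from the law with matrix $[R,0]$. This costs $N^{O(1)}\mu^{1/4}$ in total variation. We perform step 3 with the Lovász–Vempala sampler, stopped at its time bound. Choosing $c_1$, and then $c_2$, makes the total error at most $N^{-4}$.

**Running time.** One step costs $|Y_c|(rbD)^{O(1)}$. By packing, each point belongs to $2^{O(s)}$ sets $Y_c$. The expected cost of $O(mb)$ steps is thus $n\,2^{O(s)}(rbD)^{O(1)}$.

We build the net by $O(b)$ halvings of the radius, as in Krauthgamer and Lee (2004). Suppose that a $2\rho$-net is known, and that each point has a list of the net points within $10\rho$. We select a $\rho$-net greedily, and file each new net point under an old one within $2\rho$. A new net point within $5\rho$ of $x_i$ is then filed under a member of the list of $x_i$. All lists and files have size $2^{O(s)}$, so a halving needs $n2^{O(s)}$ distance computations. Lemma 7 now gives the stated bound. ∎

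## Appendix D. Proof of Theorem 4

In this appendix, constants may depend on $D$.

### D.1 Local features

Let $c$ be a large constant. Move the mass of $\nu_k$ outside $[N^{-c},N^c]$ to the nearest endpoint. By (A), this changes each entry of $K$ by at most $N^{3-c}$.

For $t\in[t_0,2t_0]$ and $u\ge0$, we have
$$e^{-tu}=e^{-2t_0u}\sum_{j\ge0}\frac{((2t_0-t)u)^j}{j!},$$
and the terms with $j\ge q$ sum to at most $2^{-q}$. Gauss quadrature has positive weights and is exact on polynomials of low degree. With $O(b)$ nodes on each dyadic interval, it therefore gives a mixture $\sum_{j\le J}a_je^{-\|x-x'\|^2/\sigma_j^2}$ that is accurate to any prescribed inverse power of $N$. Here $J=O(b^2)$, $a_j\ge0$, $\sum_ja_j=v$ and $|\log\sigma_j|=O(b)$.

We write each term as a discretized convolution (Higdon, 2002). For $u\in(\sigma_j/b)\mathbb Z^D$, let
$$\phi_{j,u}(x)=\sqrt{a_j}\,\Big(\frac4{\pi b^2}\Big)^{D/4}e^{-2\|x-u\|^2/\sigma_j^2}.$$
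Poisson summation gives
$$\sum_u\phi_{j,u}(x)\phi_{j,u}(x')=a_je^{-\|x-x'\|^2/\sigma_j^2}\big(1+O(e^{-b^2})\big).$$

Consider the dyadic cubes with side in $(\sigma_j/2,\sigma_j]$, and set $\phi_{j,u}$ to zero on those farther than $b\sigma_j$ from $u$. This changes the sum by $a_je^{-\Omega(b^2)}$. On each such cube, only $b^{O(1)}$ features of scale $\sigma_j$ remain.

Evaluating the features at the data gives a sparse matrix $\Phi$ with $p\le nb^{O(1)}$ nonzero columns. The error $\|K-\Phi\Phi^\top\|$ is at most any prescribed inverse power of $N$. By Lemma 5(d), it suffices to return $\Phi w$, where $w$ is within total variation $\varepsilon/2$ of
$$\Pi(w)\propto\exp\big(-\tfrac12\|w\|^2-V(w)\big),\qquad V(w)=\ell(\Phi w).$$

### D.2 Maintaining the likelihood

The next lemma combines the nested interpolation of Fong and Darve (2009) with polynomial summaries of likelihoods, as used by Huggins et al. (2017). Let $\Omega_B=(-B,B)^p$.

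**Lemma 8 (Dynamic likelihood).** *Let $b\le B\le N^{O(1)}$. There is a number $\gamma=((1+v)B)^{O(1)}$ such that, after $n\gamma$ operations, $V(w)$ can be maintained for $w\in\Omega_B$ with error $e^{-\Omega(b^3)}$, at cost $\gamma$ per change of one coordinate.*

**Proof.** *The tree.* Let $\theta\in(0,1)$, to be fixed below. Translate the data in advance into a dyadic cube of side $N^{O(1)}$, larger than all $\sigma_j$. Consider its dyadic subcubes that contain data, at levels $0,\dots,l_*$. Attach scale $\sigma_j$ to the level whose side is in $(\theta\sigma_j/2,\theta\sigma_j]$. Let $l_*$ be one level finer than all of these.

For a cube $C$, let $f_C$ be the sum of the terms $w_{j,u}\phi_{j,u}$ that are attached to its level and nonzero on it. We regard $f_C$ as an entire function. Then
$$(\Phi w)_i=\sum_{C\ni x_i}f_C(x_i),$$
and $f_C=0$ at the leaves. Let $g_C$ be the sum of $f_{C'}$ over the strict ancestors $C'$ of $C$.

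Let $C^+$ be the complex polydisc with the center of $C$ and radius twice its side. These polydiscs are nested along the tree. A feature is real at real points, and is bounded by $e^2\sqrt v$ where $\|\mathrm{Im}\,x\|\le\sigma_j$. By Cauchy's estimate, there is $\Gamma=(1+v)Bb^{O(1)}$ such that
$$|f_C|\le\Gamma\quad\text{and}\quad|\mathrm{Im}\,f_C|=O(\theta\Gamma)\qquad\text{on }C^+ .$$
Take $\theta=1/(\Gamma b^2)$. Then $l_*=O(b)$, and $|\mathrm{Im}\,g_C|\le1$ on $C^+$.

*Artificial observations.* Give each cube a tensor grid of $q^D$ Chebyshev nodes, with $q=b^3$. Its Lagrange polynomials $P_u$ satisfy $\sum_u|P_u(x)|\le q^D$ on the cube.

The *sources* of a leaf are the pairs $(x_i,\ell_i)$ that it contains. The sources of any other cube are the pairs $(u,\ell_u)$ attached to the nodes of its children. For a node $u$ of $C$, define recursively
$$\ell_u(t)=\sum_{(x,\psi)\text{ source of }C}P_u(x)\,\psi\big(t+f_C(x)\big).\tag{8}$$

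Each $\ell_u$ is a linear combination of real translates of the $\ell_i$, with shifts of size $O(b\Gamma)$. At each level, the absolute values of all the coefficients sum to at most $nq^{D(l_*+1)}$. The functions $\ell_u$ are thus holomorphic on the rectangle $|\mathrm{Re}\,t|\le2(l_*+1)\Gamma$, $|\mathrm{Im}\,t|\le1$. Their suprema on this rectangle sum to at most $e^{O(b^2)}$.

*Spatial error.* Define
$$V_l=\sum_{C\text{ at level }l}\ \sum_{u\text{ node of }C}\ell_u(g_C(u)),\qquad V_{l_*+1}=V(w).$$
A source $(x,\psi)$ of a cube $C$ at level $l$ contributes $\psi(f_C(x)+g_C(x))$ to $V_{l+1}$. By (8), it contributes $\sum_uP_u(x)\psi(f_C(x)+g_C(u))$ to $V_l$.

The difference is the interpolation error at $x$ of the function $x'\mapsto\psi(f_C(x)+g_C(x'))$, which is holomorphic on $C^+$. Truncating its Taylor series shows that this error is $O(q^D4^{-q})$ times its supremum. Summing over sources and levels gives $|V_0-V(w)|\le e^{-\Omega(b^3)}$. At the root, $g_C=0$, so $V_0=\sum_u\ell_u(0)$.

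*Storage.* At level $l$, we store approximate values of $\ell_u$ at $q'=\lceil(l_*+1)\Gamma\rceil b^3$ Chebyshev nodes of
$$I_l=[-(l+1)\Gamma,(l+1)\Gamma].$$
We compute them from (8), using the interpolants stored by the children. This is possible because $I_l+[-\Gamma,\Gamma]=I_{l+1}$.

The rectangle above contains a Bernstein ellipse of $I_l$ with parameter $1+1/((l+1)\Gamma)$. Interpolating the exact $\ell_u$ therefore has error $e^{-\Omega(b^3)}$. Errors in stored values are multiplied by at most $2^Dq^{2D}q'\le N^{O(1)}$ per level, and by $e^{O(b^2)}$ in total. The error at the root is still $e^{-\Omega(b^3)}$.

*Updates.* A coefficient appears in $f_C$ for $O((b/\theta)^D)$ cubes, none of which is a leaf. We recompute their tables and those of their ancestors. Each table costs $(qq')^{O(1)}$ operations. The tables depend only on the current $w$, so errors do not accumulate over time. ∎

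### D.3 Sampling in a box

Let $\Pi_B$ be $\Pi$ conditioned on $\Omega_B$. Let $\Phi_j$ be the $j$-th column of $\Phi$, and let $\kappa_j=1+\beta\|\Phi_j\|^2$. Lemma 1 applies with singleton blocks, $H=I$, $H_j=\kappa_jI$, $p_j=\kappa_j/T$, and
$$T=\sum_j\kappa_j=p+\beta\operatorname{tr}\Phi\Phi^\top\le p+\beta(nv+1).$$
The uniform law on $\Omega_B$ has divergence at most the oscillation of the energy, which is $N^{O(1)}$. Hence $O(Tb)$ steps reach any prescribed inverse polynomial accuracy.

To perform a step, cut $(-B,B)$ into equal cells of length about $N^{-c}$, with $c$ large. The energy is $N^{O(1)}$-Lipschitz, so replacing it by its midpoint values costs $N^{O(1)-c}$ in total variation. These values have second differences at least the squared cell length. The values returned by Lemma 8 therefore still form a convex sequence, and the cell weights are unimodal.

We find the mode by binary search. For cells at a distance in $[2^j,2^{j+1})$ from the mode, we use the weight at distance $2^j$ on the same side as an envelope. This envelope has at most twice the total mass, so rejection sampling needs only $O(b)$ evaluations (see Chewi et al., 2022). We then draw a uniform point in the selected cell.

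With $\delta=N^{-2}$, we can thus sample $\Pi_B$ within total variation $\delta$ in time
$$n(1+\beta)\big((1+v)B\big)^{O(1)}.\tag{9}$$

### D.4 Choosing the box

**Correctness.** By Lemma 5(c), $\Pi(\Omega_B)\ge1-\delta$ for some explicit $B=N^{O(1)}$. We accept unconditionally once this value is reached. There are then $O(b)$ rounds, and the total time is $N^{O(1)}$.

Call a round *bad* if $\Pi(\Omega_B)<1-\delta$. Let $t=G^{-1}(\Pi(\Omega_B))$ and $t_0=G^{-1}(1-\delta)\le2\sqrt b$. In a bad round, $t<t_0$. We also have $B/2\ge2t_0$ for large $N$.

The $B/2$-neighborhood of $\Omega_{B/2}$ lies in $\Omega_B$. Isoperimetry and the log-concavity of $G$ then give
$$\Pi_B(\Omega_{B/2})\le\frac{G(t-B/2)}{G(t)}\le\frac{G(t_0-B/2)}{G(t_0)}\le\frac\delta{1-\delta}.$$
A bad round is therefore accepted with probability at most $3\delta$. In any other round, the second draw is independent of the test and is within total variation $2\delta$ of $\Pi$. The total error is $O(b\delta)\le\varepsilon/2$, which proves (a).

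**Running time under the model.** Suppose first that the labels are generated with covariance $\Phi\Phi^\top$. A posterior draw $w$ is then marginally $\mathcal N(0,I)$. Hence
$$\mathbb E\,\Pi(\Omega_{b/2})\ge1-2p\,e^{-b^2/8},$$
and the first round is accepted with probability at least $1-2\delta$.

It remains to compare the laws of the labels under $K$ and under $\Phi\Phi^\top$. Since $\ell''\le\beta$, and since $e^{-\ell(\cdot,(u+u')/2)}$ is a density,
$$\int e^{-\frac12\ell(y,u)-\frac12\ell(y,u')}\,dy\ge e^{-\beta(u-u')^2/8}.$$
The laws of the labels given $z$ and given $z'$ are thus within total variation $\frac12\sqrt\beta\,\|z-z'\|$. The two priors can be coupled so that $\mathbb E\|z-z'\|^2\le n\|K-\Phi\Phi^\top\|$. With the accuracy of Appendix D.1, the two laws of the labels are within $\delta$.

The first round is therefore accepted with probability at least $1-3\delta\ge1-\varepsilon$. Equation (9) with $B=b$ proves (b). ∎

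## Appendix E. Examples of likelihoods

For the logistic loss, $\ell''(u)=1/(4\cosh^2(u/2))$. On the strip, $|\cosh(u/2)|\ge\cos(1/2)$, so $\beta=1$ is valid.

Now let $e^{-\ell(u)}=\int h(t)e^{-(t-u)^2/2}\,dt$, with $h$ log-concave and not almost everywhere zero. Prékopa's theorem shows that $\ell$ is convex. Write $u=a+\mathrm i\tau$ with $|\tau|\le1$. Let $X$ be the centered version of a variable with density proportional to $h(t)e^{-(t-a)^2/2}$.

The Brascamp–Lieb inequality gives $\mathbb EX^2\le1$, and hence $|\mathbb Ee^{\mathrm i\tau X}|\ge1/2$. The integral therefore has no zero on the strip, and
$$|\ell''(u)|=\bigg|1-\frac{\mathbb EX^2e^{\mathrm i\tau X}}{\mathbb Ee^{\mathrm i\tau X}}+\Big(\frac{\mathbb EXe^{\mathrm i\tau X}}{\mathbb Ee^{\mathrm i\tau X}}\Big)^2\bigg|\le7 .$$
Indicators of half-lines and of intervals give the probit and ordinal probit likelihoods.
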